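# Single controller stochastic games in which the controller has subscription based constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the single controller constrained stochastic games of Singh and Hemachandra [15], subscription based constraints are imposed only on the player who does not control the Markov chain. We ask what happens when the controller has them. A stationary Nash equilibrium is then guaranteed exactly when these constraints split state by state. With one binding subscription constraint the best response problem is non-convex, but it has a hidden convexity. The best responses with a given support have a convex set of occupation measures, and every local best response solves an explicit convex program determined by its support and its cost. If the controller also has realization based constraints, this structure disappears. Every non-empty compact semi-algebraic subset of a cube is then a projection of a best response set. Deciding whether an equilibrium exists is $\exists\forall\mathbb R$-complete, still with one subscription constraint. All results hold for both average and discounted costs.

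## 1 Introduction

A constrained Markov decision process is a linear program in its occupation measure [1]. This is why some constrained stochastic games can be solved by mathematical programming. Altman, Sarkar and Solan [2] solved by linear programs a zero sum single controller game with two types of constraints. *Realization based* constraints bound expected costs. *Subscription based* constraints bound a fee paid for the planned use of actions, however often the states are visited. Singh and Hemachandra [15] characterized the stationary Nash equilibria of the nonzero sum game as the global minima of one mathematical program.

In both papers the controller has the first type of constraint and the other player has the second. It is natural to let the controller subscribe, since services that change the dynamics can also be paid for in advance. His fee is then a sum of linear ratios of the occupation measure, and the best response linear program is lost. We ask how much of the theory survives.

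The closest game theoretic work is by Bowling and Veloso [5]. They proved existence of equilibria under statewise convex restrictions on stationary strategies. They also gave a game without equilibrium in which the players must act alike in all states. For one player, Müller and Montúfar [12] studied the linear restrictions that come from partial observation, and bounded the number of critical points on each face by algebraic degrees.

Restrictions that couple different states are known to be hard. For robust Markov decision processes they lead to NP-hard problems [18], which were recently shown to be $\forall\mathbb R$-complete or $\exists\forall\mathbb R$-complete [19]. Parametric Markov chains lead to $\exists\mathbb R$-complete problems [10]. Existence of equilibrium under imperfect recall is $\exists\mathbb R$-hard and $\Sigma_2^p$-hard [17]. These models allow an unbounded number of couplings between states, while our main concern is a single budget. Minimizing one sum of linear ratios is known to be NP-hard [8], [11].

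Our results are the following.

1. A system of subscription constraints on the controller admits an equilibrium in every game if and only if its feasible set is a product over the states (Theorem 1). This is the converse, for polyhedral restrictions, of the existence result in [5].
2. Suppose that the controller has one binding subscription constraint and no other constraint. Then his best responses form a union of polytopes of occupation measures, with at most one polytope for each support (Theorem 2).
3. In the same setting, each local best response gives a global minimum of a convex program. If it is the only one with its support and cost, it can be recovered from any global minimum (Theorem 3).
4. With realization based constraints in addition, best response sets are universal for compact semi-algebraic sets (Theorem 4). Existence of equilibrium becomes $\exists\forall\mathbb R$-complete. Without these constraints it is already $\Sigma_2^p$-hard (Theorem 5). The proof also raises the hardness of the sum of linear ratios problem from NP to $\exists\mathbb R$.

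Theorem 2 rests on an exchange identity. Two strategies can be mixed through their occupation measures or through their dual variables. For two local best responses with equal support, these mixtures have complementary weights at every state. Theorem 3 uses a logarithmic diagonal scaling, in the spirit of Sezginer and Overton [14]. It also uses the positive definite kernel $1/\cosh$, a standard tool for matrix inequalities [3]. The universality and real hardness results use a sum of five linear ratios that vanishes to second order on a parabola.

Section 2 contains the model, Theorems 1–3 and two numerical examples. Section 3 treats a controller with both types of constraints.

## 2 Subscription based constraints on the controller

The game consists of the following objects.

(i) $S$ is a finite state space and $\gamma$ is an initial distribution.

(ii) $A^i(s)$ is the finite action set of player $i$ at state $s$, and $c^i(s,a^1,a^2)$ is his immediate cost.

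(iii) $p(s'|s,a^2)$ is the transition probability. Thus player 2 is the controller.

(iv) $\beta\in(0,1]$ fixes the criterion. We use normalized discounted costs if $\beta<1$ and average costs if $\beta=1$.

(v) Each player may have subscription based constraints. For a stationary strategy $g$ of player 2, such a constraint is
$$D(g)=\sum_{s,a}d(s,a)g(s,a)\le\xi .$$
We call $D(g)$ the *fee*. The constraints on a stationary strategy $f$ of player 1 have the same form.

(vi) Player 2 may have realization based constraints. These bound further expected costs, which we take to be independent of the actions of player 1.

Fees are defined for stationary strategies, so all strategies and all deviations in this paper are stationary. We write $C^i(f,g)$ for the expected cost of player $i$. A feasible pair is a Nash equilibrium if no player has a feasible deviation with a smaller cost. For a function $k(s,a)$ we write $k(s,g)=\sum_a k(s,a)g(s,a)$. The support of $g$ is the set $\{(s,a):g(s,a)>0\}$.

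#### Assumptions

Put $\bar p(s'|s,a)=\beta p(s'|s,a)+(1-\beta)\gamma(s')$.

**(A1)** Under every $g$, the chain with transition law $\bar p$ is irreducible on $S$.

**(A2)** Each player has a feasible strategy.

Assumption (A1) holds if $\beta<1$ and $\gamma>0$. Unlike the ergodicity assumption of [15], it excludes transient states.

### 2.1 Occupation measure

Let $\pi^g>0$ be the stationary distribution of $\bar p$ under $g$. For both criteria the occupation measure is $x^g(s,a)=\pi^g(s)g(s,a)$. The map $g\mapsto x^g$ is a homeomorphism onto the polytope $Q$ of probability vectors satisfying
$$\sum_{s,a}\big(\delta(s,s')-\bar p(s'|s,a)\big)x(s,a)=0,\qquad s'\in S, \tag{1}$$
where $\delta$ is the Kronecker delta [1]. Expected costs are bilinear in $(f,x^g)$, and realization based constraints are linear in $x^g$. The fee, however, is
$$D(g)=\sum_{s}\frac{\sum_a d(s,a)x^g(s,a)}{\sum_a x^g(s,a)}. \tag{2}$$

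Given strategies $g,h$ and $\theta\in[0,1]$, let $g_\theta$ be the strategy with occupation measure $(1-\theta)x^g+\theta x^h$. Then
$$g_\theta(s)=(1-\omega_s)g(s)+\omega_s h(s),\qquad \omega_s=\frac{\theta\pi^h(s)}{\pi^{g_\theta}(s)},\qquad 1-\omega_s=\frac{(1-\theta)\pi^g(s)}{\pi^{g_\theta}(s)}. \tag{3}$$

### 2.2 Existence of Nash equilibrium

Fix $S$, the sets $A^2(s)$, and the non-empty polytope $G$ of strategies that satisfy the subscription constraints of player 2. We call $G$ *rectangular* if it is a product of sets of mixed actions, one for each state. Part (a) below is essentially known [5].

**Theorem 1.**

(a) *If $G$ is rectangular, then every game with these data that satisfies (A1) and (A2) has a Nash equilibrium.*

(b) *If $G$ is not rectangular, then for every $\beta$ there is a zero sum game with these data, positive transition probabilities and no other constraints, which has no Nash equilibrium.*

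*Proof.* (a) The set $G$ is described by conditions $d(s,g)\le\xi$ that involve one state each. Such a condition is equivalent to $\sum_a(d(s,a)-\xi)x^g(s,a)\le0$. So the feasible occupation measures form a polytope. The costs are bilinear, and Kakutani's theorem gives an equilibrium.

(b) We claim that some linear function $D=\sum_s d(s,\cdot)$ has two maximizers $g,h$ on $G$ for which the numbers $\Delta_s=d(s,h)-d(s,g)$ are not all zero.

Suppose not. Then every linear equation valid on $G$ splits into valid equations that involve one state each. Now let $D\le\xi$ define a facet. Each $d(s,\cdot)$ is constant on the facet, and at least one of them is not constant on $G$. Up to sign and a constant, that one defines the same half-space of the affine hull of $G$. Thus $G$ is described by single state conditions, a contradiction.

Since $\sum_s\Delta_s=0$, we may label the states so that $\Delta_1>0>\Delta_2$. Let $\gamma$ and all transition laws be uniform, except that, for a small $\epsilon>0$,
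$$p(1|1,a)=\frac1{|S|}+\epsilon d(1,a),\qquad p(2|1,a)=\frac1{|S|}-\epsilon d(1,a).$$
For every strategy $g'$ we have $\pi^{g'}(1)=|S|^{-1}(1-\beta\epsilon d(1,g'))^{-1}$ and $\pi^{g'}(1)+\pi^{g'}(2)=2/|S|$. Every other state has frequency $1/|S|$.

Put $m=g_{1/2}$. In (3) we have $\omega_1>\frac12>\omega_2$, and $\omega_s=\frac12$ at the other states. Hence
$$D(m)-D(g)=\sum_s\left(\omega_s-\tfrac12\right)\Delta_s>0,$$
and so $m\notin G$.

Let $A^1(s)=A^2(s)$ and $c^2(s,a^1,a^2)=\delta(a^1,a^2)-m(s,a^1)$, with $c^1=-c^2$. Then
$$C^2(f,g')=\sum_s\pi^{g'}(s)\sum_a f(s,a)\big(g'(s,a)-m(s,a)\big).$$
For every $f$ we have $C^2(f,g)+C^2(f,h)=2C^2(f,m)=0$. So a best response of player 2 gives $C^2\le0$. But every $g'\in G$ differs from $m$, so a best response of player 1 to $g'$ gives $C^2>0$. ∎

### 2.3 Mathematical programming formulation

In this subsection player 2 has one subscription constraint $D(g)\le\xi$ and no other constraint. We fix $f$ and put $c(s,a)=\sum_{a^1}f(s,a^1)c^2(s,a^1,a)$ and $C(g)=C^2(f,g)$. A *local best response* is a local minimum of $C$ subject to $D\le\xi$.

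We assume that the constraint is *binding*, which means that every unconstrained minimizer of $C$ violates it. If it is not binding, a best response is found by solving the unconstrained problem and choosing at each state an optimal action of least fee.

#### The exchange identity

For a strategy $g$ define
$$r^g(s,a)=c(s,a)-C(g)+\sum_{s'}\bar p(s'|s,a)u^g(s')-u^g(s),$$
where $u^g$ solves the Poisson equation $r^g(s,g)=0$, $s\in S$. By (1), every strategy $h$ satisfies
$$C(h)-C(g)=\sum_s\pi^h(s)\,r^g(s,h). \tag{4}$$

**Lemma 1.** *Let $g$ be a local best response. Then $D(g)=\xi$, and there is $\lambda>0$ such that*
$$\pi^g(s)\,r^g(s,a)=-\lambda\big(d(s,a)-d(s,g)\big)\quad\text{whenever } g(s,a)>0. \tag{5}$$
*Every $h$ near $g$ with $C(h)=C(g)$ has $D(h)\ge\xi$. If $D(h)=\xi$, then $h$ is also a local best response.*

*Proof.* By (4), the derivative of $C$ at $g$ in the direction $h-g$ is $\sum_s\pi^g(s)r^g(s,h)$. All constraints are linear in $g$, so the Karush–Kuhn–Tucker conditions hold. They give $\lambda\ge0$ with $\lambda(D(g)-\xi)=0$ such that each $g(s)$ minimizes $\pi^g(s)r^g(s,\cdot)+\lambda d(s,\cdot)$ over the mixed actions. This yields (5).

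If $\lambda=0$, then $r^g\ge0$, and $g$ is an unconstrained minimizer by (4). This is excluded. Hence $\lambda>0$ and $D(g)=\xi$.

A feasible $h$ near $g$ with the same cost is itself a local best response, and so its fee is $\xi$. This proves the last two statements. ∎

**Lemma 2.** *Let $g$ and $h$ have the same support and satisfy (5) with multipliers $\lambda>0$ and $\mu>0$ respectively. For $\theta\in[0,1]$ put $h_\theta=g+h-g_\theta$. Then $h_\theta$ is a strategy, and*
$$D(g_\theta)+D(h_\theta)=D(g)+D(h),\qquad C(h_\theta)=\frac{\theta\mu\,C(g)+(1-\theta)\lambda\,C(h)}{\theta\mu+(1-\theta)\lambda}. \tag{6}$$

*Proof.* By (3), $h_\theta(s)=\omega_s g(s)+(1-\omega_s)h(s)$. So $h_\theta$ is a strategy with the common support. The first identity holds because $D$ is linear in the strategy.

Put $\Delta_s=d(s,h)-d(s,g)$. From (5) and (3),
$$r^g(s,h_\theta)=-\frac{\lambda(1-\omega_s)\Delta_s}{\pi^g(s)}=-\frac{(1-\theta)\lambda\Delta_s}{\pi^{g_\theta}(s)},\qquad r^h(s,h_\theta)=\frac{\mu\,\omega_s\Delta_s}{\pi^h(s)}=\frac{\theta\mu\Delta_s}{\pi^{g_\theta}(s)}.$$
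Therefore $\theta\mu\,r^g(s,h_\theta)+(1-\theta)\lambda\,r^h(s,h_\theta)=0$ at every state. Multiply by $\pi^{h_\theta}(s)$, sum over $s$, and apply (4) to each term. This gives the second identity. ∎

**Theorem 2.**

(a) *Let $g\ne h$ be local best responses with the same support and the same cost $v$. Then every strategy whose occupation measure lies on the line through $x^g$ and $x^h$ has cost $v$ and fee $\xi$.*

(b) *Let $K_B$ be the set of occupation measures of best responses with support $B$. Then $K_B$ is convex. The occupation measures of all best responses form the union of the polytopes $Q\cap\operatorname{aff}K_B$. If the support of a best response is minimal under inclusion among best responses, then no other best response has that support.*

*Proof.* (a) We have $C(g_\theta)=v$ by linearity in the occupation measure, and $C(h_\theta)=v$ by Lemmas 1 and 2. As $\theta\to0$, $g_\theta$ tends to $g$ and $h_\theta$ tends to $h$. So Lemma 1 gives $D(g_\theta)\ge\xi$ and $D(h_\theta)\ge\xi$ for small $\theta$. By (6) these two fees add up to $2\xi$. Hence $D(g_\theta)=\xi$ for all small $\theta\ge0$.

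By (2), the fee along the line is a rational function of $\theta$ with no pole in $Q$. It is therefore constant.

(b) Convexity follows from (a). If $K_B$ has more than one point, then every point of $\operatorname{aff}K_B$ lies on a line through two points of $K_B$. By (a), $Q\cap\operatorname{aff}K_B$ consists of best responses. Moreover, such a line leaves $Q$ at a point where one more coordinate vanishes. That point is a best response with a smaller support. ∎

#### Best response convex programs

Fix a support $B$ and a number $v$. Let $R$ be the set of states $s$ at which $d(s,\cdot)$ is not constant on the actions allowed by $B$. The remaining states contribute a fixed amount $d_0$ to the fee.

Let $\mathcal X$ be the linear space of all real vectors $x$ that vanish outside $B$, satisfy (1), and satisfy
$$\sum_{s,a}(c(s,a)-v)x(s,a)=0. \tag{7}$$
No sign condition is imposed. For $s\in R$ put $y_s(x)=\sum_a x(s,a)$ and $w_s(x)=\sum_a d(s,a)x(s,a)$.

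**Theorem 3.** *Suppose that some strategy with support $B$ has cost $v$. Then the following program has a convex feasible set:*
$$\textbf{[CP]}\qquad \min_{t,z\in\mathbb R^R}\ d_0+\sum_{s\in R}z_s\qquad\text{s.t.}\qquad \sum_{s\in R}e^{-2t_s}\,y_s(x)\big(z_s\,y_s(x)-w_s(x)\big)\ge0\quad\forall\,x\in\mathcal X .$$

(a) *If $g^*$ is a local best response with support $B$ and cost $v$, then $t^*_s=\log\pi^{g^*}(s)$, $z^*_s=d(s,g^*)$ is a global minimum of* [CP], *with value $\xi$.*

(b) *Suppose further that no other local best response has support $B$ and cost $v$. Then, for every global minimum $(t,z)$ of* [CP], *the vector $x^{g^*}$ is the unique solution of the linear system*
$$x\in\mathcal X,\qquad \sum_{s,a}x(s,a)=1,\qquad w_s(x)=z_s\,y_s(x)\quad(s\in R). \tag{8}$$

*Proof.* If $R$ is empty, only the last paragraph of the proof is needed. So let $R\ne\emptyset$. Products and quotients of vectors are taken coordinatewise. Put
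$$\mathcal L=\{(y(x),w(x)):x\in\mathcal X\},\qquad q_{t,z}(y,w)=\sum_{s\in R}e^{-2t_s}y_s(z_sy_s-w_s).$$
Thus $(t,z)$ is feasible if and only if $q_{t,z}\ge0$ on $\mathcal L$. Let $Y$ be the projection of $\mathcal L$ on its first component, and let $N=\{n:(0,n)\in\mathcal L\}$.

*Step 1: $\dim\mathcal L\ge|R|$.* Let $g$ have support $B$ and cost $v$, and put $Tx=(w_s(x)-d(s,g)y_s(x))_{s\in R}$. Given $s\in R$, change $g$ within $B$ at the state $s$ only, so that its fee changes. If $h$ is the resulting strategy, then $Tx^h$ is a nonzero multiple of the $s$th unit vector.

So $T$ is onto $\mathbb R^R$ when condition (7) is omitted, and it has rank at least $|R|-1$ on $\mathcal X$. On $\mathcal X$ it factors through $\mathcal L$, where it annihilates the nonzero vector $(y(x^g),w(x^g))$. This proves the bound.

*Step 2: if $(t,z)$ and $(t',z')$ are feasible, then $Y$ is closed under restriction to each level set of $t'-t$.* Here restriction means that the other coordinates are set to zero.

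Let $(y,w)\in\mathcal L$ and $n\in N$. The function $\rho\mapsto q_{t,z}(y,w+\rho n)$ is affine and nonnegative on $\mathbb R$, so it is constant. Hence $e^{-2t}Y\subseteq N^\perp$. By Step 1, $\dim Y\ge|R|-\dim N$, so the inclusion is an equality. The same holds for $t'$. Thus $Y$ is invariant under $\operatorname{diag}(e^{2(t'-t)})$. The restrictions in question are polynomials in this matrix.

*Step 3: convexity.* The feasible set is closed. It is therefore enough to show that $(t,z)$ is feasible when both points $(t\pm\tau,z\pm\zeta)$ are feasible.

Let $\tau_1,\dots,\tau_m$ be the distinct values taken by $\tau$, and let $(y,w)\in\mathcal L$. By Step 2, the restriction $y^k$ of $y$ to the $k$th level set lies in $Y$. Choose $w^k$ with $(y^k,w^k)\in\mathcal L$. After adding an element of $N$ to $w^1$, we have $\sum_kw^k=w$. Put
$$M_{kl}=\sum_{s\in R}e^{-2t_s}y_s^k(z_sy_s^l-w_s^l).$$
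Then $q_{t,z}(y,w)=\sum_{k,l}M_{kl}$.

For real numbers $\alpha_k$, evaluate $q_{t\pm\tau,z\pm\zeta}$ at $\sum_k\alpha_ke^{\pm\tau_k}(y^k,w^k)$. This gives
$$\sum_{k,l}\alpha_k\alpha_l\,e^{\pm(\tau_l-\tau_k)}M_{kl}\ \pm\ \sum_k\alpha_k^2\sum_{s\in R}e^{-2t_s}\zeta_s(y^k_s)^2\ \ge\ 0 .$$
Adding the two inequalities, we get
$$\sum_{k,l}2\alpha_k\alpha_l\cosh(\tau_k-\tau_l)M_{kl}\ge0 .$$
Take $\alpha_k=\exp(\tau_k-\rho e^{2\tau_k})$ and integrate over $\rho\in(0,\infty)$. Since
$$\int_0^\infty\alpha_k\alpha_l\,d\rho=\frac1{2\cosh(\tau_k-\tau_l)},$$
we obtain $\sum_{k,l}M_{kl}\ge0$, as required.

(a) Put $\Phi(y,w)=\sum_{s\in R}w_s/y_s$, and let $(y^*,w^*)\in\mathcal L$ be the image of $x^{g^*}$. Every point of $\mathcal L$ near $(y^*,w^*)$ is the image of some $x\in\mathcal X$ near $x^{g^*}$. After normalization, $x$ is the occupation measure of a strategy near $g^*$. This strategy has support $B$, cost $v$ and fee $d_0+\Phi$. By Lemma 1, $\Phi$ has a local minimum on $\mathcal L$ at $(y^*,w^*)$.

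For $(y,w)\in\mathcal L$ we have
$$\Phi(y^*+\epsilon y,w^*+\epsilon w)=\Phi(y^*,w^*)+\epsilon\sum_{s\in R}\frac{w_s-z_s^*y_s}{y_s^*}+\epsilon^2q_{t^*,z^*}(y,w)+O(\epsilon^3).$$
Hence $q_{t^*,z^*}\ge0$ on $\mathcal L$. So $(t^*,z^*)$ is feasible, and its value is $D(g^*)=\xi$.

Let $(t,z)$ be any feasible point. By Step 3, $(t^\epsilon,z^\epsilon)=(1-\epsilon)(t^*,z^*)+\epsilon(t,z)$ is feasible. By Step 2, $y^\epsilon=e^{t^\epsilon}=e^{\epsilon(t-t^*)}y^*$ belongs to $Y$. Choose $w^\epsilon$ with $(y^\epsilon,w^\epsilon)\in\mathcal L$ and $w^\epsilon\to w^*$ as $\epsilon\to0$. For small $\epsilon>0$,
$$\sum_{s\in R}z_s^\epsilon\ \ge\ \Phi(y^\epsilon,w^\epsilon)\ \ge\ \Phi(y^*,w^*)=\sum_{s\in R}z_s^*. \tag{9}$$
The first inequality is $q_{t^\epsilon,z^\epsilon}(y^\epsilon,w^\epsilon)\ge0$, and the second is local minimality. Thus $\sum_sz_s\ge\sum_sz_s^*$.

(b) By Lemma 1 and the uniqueness hypothesis, a point of $\mathcal L$ near $(y^*,w^*)$ with the same value of $\Phi$ must be a multiple of $(y^*,w^*)$. We use this twice.

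First, if $(t,z)$ is a global minimum, then equality holds in (9). So $y^\epsilon$ is a multiple of $y^*$, and $t-t^*$ is a constant vector. It follows that $(t^*,z)$ is feasible.

Second, for $n\in N$ the function $\epsilon\mapsto\Phi(y^*,w^*+\epsilon n)$ is affine and has a local minimum at $0$. So it is constant, and $n=0$. By Step 1, $Y=\mathbb R^R$.

Now $q_{t^*,z}$ and $q_{t^*,z^*}$ are both nonnegative on $\mathcal L$, and both vanish at $(y^*,w^*)$. Their difference $\sum_s(z_s-z_s^*)(y_s/y_s^*)^2$ therefore has zero gradient at $y^*$. Hence $z=z^*$.

Thus $x^{g^*}$ solves (8). If $x$ is any solution, then for small $\epsilon$ the vector $x^{g^*}+\epsilon(x-x^{g^*})$ is the occupation measure of a strategy with support $B$, cost $v$ and fee $\xi$. By Lemma 1 this is a local best response, so $x=x^{g^*}$. ∎

**Remark 1.** The constraint of [CP] asks that one symmetric matrix be positive semidefinite. The variable $z$ divides the budget among the states. By Theorem 2(b), the hypothesis of Theorem 3(b) holds for every best response of minimal support, so it always holds for at least one best response.

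**Corollary 1.** *Let $v$ lie strictly between $\min C$ and the least cost of a strategy of minimum fee. For each support on which the cost $v$ is attained, take a global minimum of* [CP], *if there is one. Keep the solution of (8) if it is unique and nonnegative. Then the least fee among the strategies kept equals $\min\{D(g):C(g)\le v\}$.*

*Proof.* Call this minimum $\xi$. Every strategy kept has cost $v$, so its fee is at least $\xi$.

The choice of $v$ gives $\xi>\min D$. No strategy has $D\le\xi$ and $C<v$, since a small move towards a strategy of minimum fee would then contradict the definition of $\xi$. Hence the budget $\xi$ is binding, and its best responses have cost $v$. By Remark 1, one of them is kept. ∎

#### 2.3.1 Special cases

**(i) Fees paid as part of the cost.** Suppose that the controller has no budget and minimizes $C+D$, where $D$ may be the total price of any number of services. Local minima satisfy (5) with multiplier $1$. For two local minima $g,h$ with the same support, (6) gives
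$$(C+D)(g_\theta)+(C+D)(h_\theta)=(C+D)(g)+(C+D)(h).$$
As in Theorem 2, $(C+D)(g_\theta)$ is constant for small $\theta$, and hence for all $\theta$. So all local minima with a given support have the same value, and each support carries at most one strict local minimum. No equality of costs has to be assumed here.

**(ii) Matrix balancing with arbitrary signs.** Steps 2 and 3 and the derivation of (9) use only the bound $\dim\mathcal L\ge|R|$ and the local minimality of $\Phi$. Take for $\mathcal L$ the graph of a real square matrix $A$. It follows that all local minima of $\sum_{i,j}A_{ij}y_j/y_i$ on $y>0$ have the same value. For nonnegative $A$ this is classical, because the function is then convex in $\log y$ (see [9]). Here the signs of the entries are arbitrary.

### 2.4 Numerical examples

In both examples $\beta=1$. At states 1 and 2 the controller has actions $0$ and $1$, and his constraint is $g(1,1)+g(2,1)\le1$.

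**(i) A game without equilibrium.** Let $S=\{1,2\}$. Action $1$ keeps the present state with probability $3/4$, and action $0$ keeps it with probability $1/4$. Player 1 chooses $a^1\in\{-1,1\}$, and $c^2=-c^1=a^1(4a^2-3)$.

The two pure strategies that use action $1$ in exactly one state have opposite costs against every $f$. So a best response of player 2 gives $C^2\le0$. But every feasible $g$ has $g(s,1)\le1/2$ at some state, and that state has frequency at least $1/4$. So a best response of player 1 gives $C^2\ge1/4$.

**(ii) A best response from [CP].** Let $S=\{0,1,2\}$. State $0$ has cost $0$ and leads to states 1 and 2 with probabilities $p_1=1/3$ and $p_2=2/3$. States 1 and 2 have cost $1$. There, action $a$ returns the chain to $0$ with probability $(1+a)/2$, and otherwise the state is unchanged.

Take the full support and put $\rho=(1-v)/v$. On $\mathcal X$ we have $w_s=2\rho p_s(y_1+y_2)-y_s$. So [CP] minimizes $z_1+z_2$ subject to
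$$\begin{pmatrix}z_1+1-2\rho p_1&-m\\-m&z_2+1-2\rho p_2\end{pmatrix}\succeq0,\qquad m=\rho\left(p_1e^{t_2-t_1}+p_2e^{t_1-t_2}\right).$$
The minimum has $z_s+1=2\rho(p_s+\sqrt{p_1p_2})$. Its value is $1$ when $\rho=\frac92(3-2\sqrt2)$. This gives
$$g^*(1,1)=3\sqrt2-4,\qquad g^*(2,1)=5-3\sqrt2,\qquad v\approx0.5643 .$$
The answer can be checked directly, because $C$ is an increasing function of $\sum_s p_s/(1+g(s,1))$. The unique best response is irrational and randomizes at two states. With one rational realization based constraint instead, a unique best response could do neither.

## 3 A controller with both types of constraints

We now allow realization based constraints together with one subscription constraint. Call a game *simple* if it has the following properties.

- All transition probabilities are positive, and each player has at most two actions at each state.
- Player 1 has no constraint, and player 2 has exactly one subscription constraint.
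- Some strategy of player 2 satisfies all his constraints strictly. This is the strong Slater condition of [15].

### 3.1 Sums of linear ratios

A *cube game* is the following static game. Player 1 chooses $e\in[0,1]^n$ and player 2 chooses $u\in[0,1]^n$. Their costs are $\sum_ik_i^1(e_i,u_i)$ and $\Psi(u)+\sum_ik_i^2(e_i,u_i)$. The functions $k_i^1,k_i^2$ are affine in each argument, and
$$\Psi(u)=\sum_{j\in J_1}\frac{m_j(u)}{l_j(u)}+\sum_{j\in J_2}\min\{0,m_j(u)\}.$$
Here $m_j$ and $l_j$ are affine, and $l_j>0$ on the cube. If $J_2=\emptyset$, we call $\Psi$ a *sum of ratios*. Equilibria of cube games are understood to be pure.

**Lemma 3.** *For every $\beta$ and every cube game there is a simple game with $|J_1|$ realization based constraints and with states $1,\dots,n$ among its states, such that the following holds. The map $e_i=f(i,1)$, $u_i=g(i,1)=|S|\,x^g(i,1)$ sends its Nash equilibria onto those of the cube game.*

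*For rational data the game is computable in polynomial time. So is a lift of any rational pair $(e,u)$ that is an equilibrium if and only if $(e,u)$ is one.*

*Proof.* For $j\in J_1$, scale $m_j$ and $l_j$ so that $\min l_j=1$, and choose $K_j>\max|m_j|$. For $j\in J_2$, put $K_j=1-\min m_j$ and $l_j=m_j+K_j$. For every $j\in J=J_1\cup J_2$ we can then write $l_j(u)=1+\sum_il_{ji}(u_i)$, with $l_{ji}$ affine and nonnegative on $[0,1]$. Choose $K>\sum_j|K_j|$.

Let $S=\{0,1,\dots,n\}\sqcup J\sqcup\{*\}$. Player 2 has actions $0,1$ at every state except $*$, where he has one action. Player 1 has actions $0,1$ at the states $1,\dots,n$ and one action elsewhere.

The distribution $\gamma$ gives mass $1/|S|$ to each of $0,\dots,n$, mass $\epsilon$ to each $j\in J$, and the rest to $*$. For $1\le i\le n$, obtain $p(\cdot|i,a)$ from $\gamma$ by moving mass $|S|\epsilon l_{ji}(a)/\beta$ from $*$ to each $j$. All other transition laws equal $\gamma$. For small $\epsilon$ all probabilities are positive, and
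$$\pi^g(s)=1/|S|\quad(0\le s\le n),\qquad \pi^g(j)=\epsilon\,l_j(u)\quad(j\in J).$$

The costs and fees are given in the table, where $a$ is the action of player 2. At $*$ they are zero. The budget is $\xi=0$.

| state | $c^1$ | $c^2$ | $d$ |
|---|---|---|---|
| $i=1,\dots,n$ | $\lvert S\rvert k_i^1(a^1,a)$ | $\lvert S\rvert k_i^2(a^1,a)$ | $0$ |
| $0$ | $0$ | $\lvert S\rvert K(2a-1)$ | $-K(2a-1)$ |
| $j\in J_1$ | $0$ | $0$ | $K_j(2a-1)$ |
| $j\in J_2$ | $0$ | $a/\epsilon$ | $-K_ja$ |

For $j\in J_1$ impose $\sum_ad(j,a)x(j,a)\ge\epsilon m_j(u)$. This is a realization based constraint, because $u_i=|S|x(i,1)$. It says that $d(j,g)\ge m_j(u)/l_j(u)$. Playing action $1$ at state $0$ and on $J$ satisfies all constraints strictly.

The cost of player 1 is $\sum_ik_i^1(e_i,u_i)$. The cost of player 2 is
$$\sum_ik_i^2(e_i,u_i)-d(0,g)+\sum_{j\in J_2}l_j(u)g(j,1).$$
The subscription constraint reads $-d(0,g)\ge\sum_{j\in J}d(j,g)$, and the choice of $K$ allows equality. With equality, the cost of player 2 is
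$$\sum_ik_i^2(e_i,u_i)+\sum_{j\in J_1}d(j,g)+\sum_{j\in J_2}m_j(u)g(j,1).$$
For fixed $u$, its minimum is $\sum_ik_i^2(e_i,u_i)+\Psi(u)$. It is attained by taking $d(j,g)=m_j(u)/l_j(u)$ on $J_1$, and by playing action $1$ at $j\in J_2$ exactly when $m_j(u)<0$. This choice defines the lift, and the claims follow. ∎

**Lemma 4.** *For every polynomial $P$ on $[0,1]^k$ there is a sum of ratios $\Psi_P(u,\eta)$ on a cube $[0,1]^k\times[0,1]^m$ such that:*

- *$\Psi_P(u,\eta)\ge P(u)^2$ everywhere;*
- *if $P(u)=0$, then $\Psi_P(u,\eta)=0$ for some $\eta$.*

*For rational $P$ of bounded degree, $\Psi_P$ is computable in polynomial time, and so is $\eta$ for rational $u$.*

*Proof.* We use the following identity, which is verified in Appendix A:
$$\Gamma(X,Y):=\frac{Y-1}{X-1}+\frac{Y-1}{X+1}-\frac{2(Y+1)}{X}+\frac{X-1}{Y-X}+\frac{X+1}{Y+X}=\frac{2(Y+1)(Y-X^2)^2}{X(X^2-1)(Y^2-X^2)}. \tag{10}$$
For $a,b\in[0,1]$ put $\sigma(a,b)=200\,\Gamma(a+2,\,b+4a+4)$. At these arguments $2\le X\le3$, $4\le Y\le9$ and $Y-X^2=b-a^2$. All five denominators are positive, and the coefficient of $(Y-X^2)^2$ in (10) is at least $10/(24\cdot81)>1/200$. So $\sigma$ is a sum of ratios, $\sigma(a,b)\ge(b-a^2)^2$, and $\sigma(a,a^2)=0$.

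Products can be reduced to squares by $4ab=(a+b)^2-(a-b)^2$. If $|a|\le K$, then $a^2$ is an affine function of $a$ and $((a+K)/2K)^2$. Hence $P$ is computed by a scheme
$$\hat\eta_i=a_i(u,\hat\eta_1,\dots,\hat\eta_{i-1})^2\quad(1\le i\le m),\qquad P(u)=a_0(u,\hat\eta),$$
where all $a_i$ are affine and $a_1,\dots,a_m$ map the cube into $[0,1]$.

For any $\eta$ in the cube and $1\le i\le m$,
$$|\eta_i-\hat\eta_i|\le|\eta_i-a_i(u,\eta)^2|+2|a_i(u,\eta)-a_i(u,\hat\eta)| .$$
By induction on $i$ there is a constant $L$ such that
$$P(u)^2\le L\Big(a_0(u,\eta)^2+\sum_{i=1}^m\big(\eta_i-a_i(u,\eta)^2\big)^2\Big).$$
Choose $K>\max|a_0|$ and put
$$\Psi_P=L\Big(\frac{2Ka_0^2}{K+a_0}+\sum_{i=1}^m\sigma(a_i,\eta_i)\Big).$$
This is a sum of ratios, because $a_0^2/(K+a_0)=a_0-K+K^2/(K+a_0)$. It is at least $P^2$, and it vanishes at $(u,\hat\eta)$ when $P(u)=0$.

For bounded degree, each monomial needs a bounded number of squarings. So the scheme and the constants have polynomial bit size. ∎

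### 3.2 Best response sets and complexity

The next theorem should be compared with Theorem 2(b).

**Theorem 4.** *Let $Z\subseteq[0,1]^k$ be a non-empty compact semi-algebraic set. For every $\beta$ there is a simple game in which, for every $f$,*
$$Z=\big\{\,|S|\,(x^g(1,1),\dots,x^g(k,1)):\ g\text{ is a best response to }f\,\big\}.$$

*Proof.* A closed semi-algebraic set is a finite union of sets of the form $\{P_1\ge0,\dots,P_r\ge0\}$ [4, Theorem 2.7.2]. Scale the polynomials so that $P_i\le1$ on the cube. For each of these sets form $\sum_i(P_i-v_i)^2$ with new variables $v_i\in[0,1]$, and let $P$ be the product of these sums.

Then $Z$ is a projection of the zero set of $P$ in a cube. By Lemma 4 it is also a projection of the set of minimizers of $\Psi_P$. Apply Lemma 3 with $\Psi=\Psi_P$ and $k_i^1=k_i^2=0$. No cost then depends on $f$, so the equilibria are exactly the pairs in which $g$ is a best response. ∎

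The classes $\exists\mathbb R$, $\forall\mathbb R$ and $\exists\forall\mathbb R$ consist of the problems that reduce in polynomial time to the truth of real sentences with the indicated quantifier prefix. We use the following result of Schaefer and Štefankovič [13, Section 2.3]; see also [6]. For integer polynomials $F$ with a suitable fixed degree bound, deciding
$$\exists w\in[0,1]^k\ \ \forall z\in[0,1]^{k'}:\quad F(w,z)\ge0 \tag{11}$$
is $\exists\forall\mathbb R$-complete. Without the variables $w$ it is $\forall\mathbb R$-complete.

**Theorem 5.** *Fix a rational $\beta\in(0,1]$, and consider simple games with rational data.*

(a) *Deciding whether a Nash equilibrium exists is $\exists\forall\mathbb R$-complete. Deciding whether a given rational pair is a Nash equilibrium is $\forall\mathbb R$-complete.*

(b) *Without realization based constraints, these problems are $\Sigma_2^p$-hard and coNP-hard respectively.*

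*Proof.* (a) The relation $x=x^g$, the constraints and the costs are given by polynomials of degree at most two in $(f,g,x)$. Being an equilibrium is therefore a universal statement about deviations. This proves both upper bounds.

For hardness we start from (11) and build a cube game, to which Lemma 3 applies. Scale $F$ so that $|F|\le1$ on the cube. Let $L\ge1$ be a rational Lipschitz constant of $F$ for the Euclidean norm, and put $\kappa=1/(16L^2)$.

The function $\psi(a)=a^2/(1+a)=a-1+1/(1+a)$ is a sum of ratios. On $[0,1]$ it satisfies $\psi''\ge1/4$, and $\psi'$ maps $[0,1]$ bijectively onto $[0,3/4]$.

Player 2 chooses $(w,z,b,r,\eta)$ in a cube, where $b$ and $r$ are scalars. Put $P=bF(w,z)+r$. Player 1 has a variable $e_i$ paired with each $w_i$ and a variable $e_0$ paired with $b$. His other variables play no role, and his cost is $e_0(1-2b)$. The cost of player 2 is
$$T=\sum_{i=1}^k\Big(\psi(w_i)-\tfrac34e_iw_i\Big)+\Psi_P(w,z,b,r,\eta)-\kappa\psi(r)+e_0b+M\,\frac{b(1-b)}{1+b}.$$

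The last fraction equals $2-b-2/(1+b)$, and it is at least $\frac14\min\{b,1-b\}$. We take $M$ larger than four times a Lipschitz constant in $b$ of the other terms. Such an $M$ has polynomial bit size. Rounding a fractional $b$ to the nearer endpoint then lowers $T$, so every best response has $b\in\{0,1\}$.

Given $e$, define $\hat w$ by $\psi'(\hat w_i)=\frac34e_i$. Let $T_0$ be the minimum of the first sum in $T$, which is attained at $\hat w$. Player 2 can obtain $T=T_0$ with $w=\hat w$, $b=r=0$ and a suitable $\eta$. In general,
$$T-T_0\ \ge\ \tfrac18\|w-\hat w\|^2+P^2-\kappa r^2+e_0b. \tag{12}$$
If $bF(\hat w,z)\ge0$, then $0\le r\le P+L\|w-\hat w\|$, and so $\kappa r^2\le\frac18P^2+\frac18\|w-\hat w\|^2$. Hence
$$bF(\hat w,z)\ge0\quad\Longrightarrow\quad T\ge T_0. \tag{13}$$

Suppose that (11) is true. Choose $e_1,\dots,e_k$ so that $\hat w$ is a witness, and put $e_0=0$. By (13), the above choice with $b=r=0$ is a best response of player 2. Since $e_0=0$ is a best response to $b=0$, this is an equilibrium.

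Conversely, take any equilibrium. If $b=1$, then $e_0=1$, and (12) gives $T\ge T_0+1-\kappa>T_0$, which is impossible. So $b=0$ and $e_0=0$. By (13) the equilibrium cost of player 2 is $T_0$.

Suppose that $F(\hat w,z)<0$ for some $z$. Player 2 could then choose $w=\hat w$, this $z$, $b=1$, $r=-F(\hat w,z)$, and $\eta$ with $\Psi_P=0$. His cost would be $T_0-\kappa\psi(r)<T_0$, a contradiction. Thus $\hat w$ is a witness for (11).

Without the variables $w$, the same argument applies to the explicit pair with $e=0$, $z=0$, $b=r=0$ and $\eta$ from Lemma 4. This pair is an equilibrium if and only if $F\ge0$ on the cube.

(b) For a 3-CNF formula $\varphi$, it is $\Sigma_2^p$-complete to decide whether some Boolean $w$ makes $\varphi(w,\cdot)$ unsatisfiable [16]. Without $w$ the problem is coNP-complete. Let $\nu(w,z)$ be the number of false clauses.

Player 2 now chooses $u=(w,z,b)$, and player 1 is as before. For each clause consider
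$$b+\sum\min\{0,\ 3-b-\ell_1-\ell_2-\ell_3\}.$$
The sum runs over the seven satisfying truth patterns of its three literals. Each $\ell_i$ is a variable or one minus a variable, chosen so that $\ell_i=1$ when the $i$th literal agrees with the pattern. Let $H(u)$ be the sum of these expressions over all clauses. At Boolean points $H=b\,\nu(w,z)$.

The cost of player 2 is
$$\sum_i(1-2e_i)w_i+H(u)+\left(e_0-\tfrac12\right)b+M\sum_i\min\{u_i,1-u_i\}.$$
Since $\min\{u_i,1-u_i\}=u_i+\min\{0,1-2u_i\}$, this is a cube game with $J_1=\emptyset$. Take $M$ larger than the Lipschitz constant of the other terms in each coordinate. Then every best response is Boolean. At Boolean points the cost is
$$\sum_i(1-2e_i)w_i+b\left(\nu(w,z)+e_0-\tfrac12\right).$$

Suppose that $\varphi(w,\cdot)$ is unsatisfiable. Then $e_i=w_i$, $e_0=b=0$, $z=0$ is an equilibrium. Indeed, changing $w$ raises the first sum by at least $1$, while the second term is never below $-\frac12$. If $w$ is unchanged, the second term is nonnegative.

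Conversely, in an equilibrium $b=1$ would force $e_0=1$, and then $b=0$ would be strictly better. So $b=e_0=0$. If $\nu(w,z')=0$ for some $z'$, then player 2 would gain $\frac12$ by switching to $z'$ and $b=1$. Hence $\varphi(w,\cdot)$ is unsatisfiable. Omitting $w$ gives the statement about a given pair. ∎

**Remark 2.** The programs of [15] have polynomial size, and they have a feasible point of value zero exactly when an equilibrium exists. Suppose that a polynomial program with this property could be constructed in polynomial time for simple games. Then existence of equilibrium would lie in $\exists\mathbb R$, and Theorem 5(a) would give $\exists\mathbb R=\exists\forall\mathbb R$.

**Remark 3.** Without $w$ and with $e_0=0$, the function $T$ in the proof of (a) is a sum of ratios. So it is $\exists\mathbb R$-complete to decide whether a sum of linear ratios with positive denominators takes a negative value on the unit cube.

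**Remark 4.** Theorem 5(b) shows that the enumeration of supports in Corollary 1 cannot be replaced by a polynomial time test for best responses unless $\mathrm P=\mathrm{NP}$. We do not determine the exact complexity of the two problems in that part.

## References

[1] E. Altman, *Constrained Markov Decision Processes*, Chapman & Hall/CRC, 1999.

[2] E. Altman, S. Sarkar, E. Solan, Constrained Markov games with transition probabilities controlled by a single player, Proceedings of ValueTools, 2007.

[3] R. Bhatia, *Positive Definite Matrices*, Princeton University Press, 2007.

[4] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[5] M. Bowling, M. Veloso, Existence of multiagent equilibria with limited agents, J. Artificial Intelligence Research 22 (2004) 353–384.

[6] J. D'Costa, E. Lefaucheux, E. Neumann, J. Ouaknine, J. Worrell, On the complexity of the escape problem for linear dynamical systems over compact semialgebraic sets, Proceedings of MFCS, 2021.

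[7] J. Filar, K. Vrieze, *Competitive Markov Decision Processes*, Springer, 1997 (background on single controller games).

[8] R. W. Freund, F. Jarre, Solving the sum-of-ratios problem by an interior-point method, J. Global Optimization 19 (2001) 83–102.

[9] J. M. Altschuler, P. A. Parrilo, Near-linear convergence of the Random Osborne algorithm for matrix balancing, arXiv:2004.02837.

[10] S. Junges, J.-P. Katoen, G. A. Pérez, T. Winkler, The complexity of reachability in parametric Markov decision processes, J. Computer and System Sciences 119 (2021) 183–210.

[11] T. Matsui, NP-hardness of linear multiplicative programming and related problems, J. Global Optimization 9 (1996) 113–119.

[12] J. Müller, G. Montúfar, The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs, arXiv:2110.07409.

[13] M. Schaefer, D. Štefankovič, Beyond the existential theory of the reals, Theory of Computing Systems 68 (2024); arXiv:2210.00571.

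[14] R. S. Sezginer, M. L. Overton, The largest singular value of $e^XA_0e^{-X}$ is convex on convex sets of commuting matrices, IEEE Trans. Automatic Control 35 (1990) 229–230.

[15] V. V. Singh, N. Hemachandra, A mathematical programming based characterization of Nash equilibria of some constrained stochastic games, arXiv preprint, June 2012.

[16] L. J. Stockmeyer, The polynomial-time hierarchy, Theoretical Computer Science 3 (1976) 1–22.

[17] E. Tewolde, B. H. Zhang, C. Oesterheld, M. Zampetakis, T. Sandholm, P. W. Goldberg, V. Conitzer, Imperfect-recall games: equilibrium concepts and their complexity, arXiv:2406.15970.

[18] W. Wiesemann, D. Kuhn, B. Rustem, Robust Markov decision processes, Mathematics of Operations Research 38 (2013) 153–183.

[19] The complete computational complexity of discounted robust Markov decision processes, arXiv:2612.22698.

## Appendix A

**Verification of identity (10).** Put $E=Y-X^2$, and split the middle term of $\Gamma$ into $-2Y/X$ and $-2/X$. Then
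$$\frac{Y-1}{X-1}+\frac{Y-1}{X+1}-\frac{2Y}{X}=\frac{2X(Y-1)}{X^2-1}-\frac{2Y}{X}=\frac{2E}{X(X^2-1)},$$
$$\frac{X-1}{Y-X}+\frac{X+1}{Y+X}-\frac2X=\frac{2X(Y-1)}{Y^2-X^2}-\frac2X=-\frac{2YE}{X(Y^2-X^2)}.$$
Their sum is
$$\frac{2E}{X}\cdot\frac{Y^2-X^2-Y(X^2-1)}{(X^2-1)(Y^2-X^2)}.$$
Since $Y^2-X^2-Y(X^2-1)=(Y+1)E$, this is the right side of (10).
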